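# A direct solution of the connectivity jamming game for peer to peer networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liu, Garnaev and Trappe modeled the prevention of jamming as a zero-sum stochastic game. An authority scans one of $n$ nodes, a jammer attacks one, and the game is replayed with probability $\gamma<1$ if their choices coincide. Their main theorem gives the value and stationary equilibrium strategies in three regimes. This paper gives a short, self-contained proof, based on one factorization of the payoff matrix and the intermediate value theorem. It uses no linear programming duality, no minimax or fixed point theorem, and no analysis of the supports of an unknown equilibrium. The published statement needs two repairs: its first regime, that of a small hiding cost, is false as printed, and the root that gives the value in its third regime must be restricted to a half-line to be unique. The repaired theorem is proved for all costs and all $0\le\gamma<1$.

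## 1. INTRODUCTION

A jammer who silences a well-chosen node can sharply reduce the connectivity or the throughput of a wireless network. An authority that scans only one node at a time has to randomize, and it has to allow for a jammer who notices the scan, hides and tries again.

In [1], this conflict was formulated as a stochastic game, and an explicit solution was stated as Theorem 1. The proof there starts from the Shapley equation, passes to two dual linear programs and writes out their complementary slackness conditions. From these it infers the supports of the strategies, and then their form. We know of no other proof of that theorem.

This paper makes two contributions:

(1) The solution is verified directly. After the value is subtracted, the relevant columns of the payoff matrix are multiples of the columns of $(\delta_{ij}-p_j)$, where $\boldsymbol p$ is the scanning strategy and $\delta_{ij}$ is the Kronecker symbol. The optimality of both players' strategies is read off from this identity.

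(2) The same argument corrects part (a) of the theorem, which holds as printed only in a boundary case. Parts (b) and (c) are proved with the formulas of [1] unchanged, once the half-line containing the root in (c) is specified. The jamming costs need not be distinct.

Section 2 reviews earlier work, and Section 3 defines the game. Section 4 states and proves the theorem. Section 5 shows by examples that the repairs are necessary, and Section 6 concludes.

## 2. RELATED WORKS

Games in which one attacker and one defender choose among targets of different values are classical. In [2], such a matrix game was considered, and in [3], it was solved completely. In [4], the ORIGAMI algorithm for security games was introduced. It adds targets in order of attractiveness and keeps the attacker indifferent among them until the defender's resource is used up. The index $m$ below is a threshold of this kind. In [5], zero-sum games with several resources on each side were solved by perturbation arguments for linear programs. These models have a single stage, and in them guarding a target never helps the attacker. In the present game it can, and this happens in the regime where [1] needs correction.

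In [6], stochastic games with positive stopping probabilities were shown to have a value and optimal stationary strategies. Certifying a proposed value by an auxiliary matrix game of value zero is a standard consequence; see [7] for a recent use.

We borrow that verification principle, and reprove the few lines of it that we need. We also borrow the textbook device of equalizing a diagonal game by weights reciprocal to its entries [8]. The model and the formulas in parts (b) and (c) are due to [1]. What is added here is the short argument that combines these ideas, and the corrected part (a).

## 3. FORMULATION OF THE PROBLEM

Let $\lambda_1\le\dots\le\lambda_n$ be the costs of jamming the nodes (written $\bar\lambda_i$ in [1]), and put $\lambda_{n+1}=\infty$. Let $C_h$ be the hiding cost, and let $0\le\gamma<1$. The costs may be any real numbers.

In each time slot of the game $G_\gamma$, the authority chooses a node $i$ and the jammer simultaneously chooses a node $j$. If $i\ne j$, the jammer pays $\lambda_j$ and play stops. If $i=j$, he pays $C_h$ and play continues with probability $\gamma$. The authority maximizes the expected total payment, and the jammer minimizes it. A stationary strategy is a probability vector used independently in every slot. The vector concentrated on node 1 is denoted by $\boldsymbol e_1$.

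For a proposed value $v$, define the matrix $B=B(v)$ by

$$
B_{ij}=\begin{cases}C_h+\gamma v-v,& i=j,\\ \lambda_j-v,& i\ne j.\end{cases}
$$

To solve the game, it suffices to find $v$ and probability vectors $\boldsymbol p,\boldsymbol q$ such that, componentwise,

$$
\boldsymbol p^TB\ge0,\qquad B\boldsymbol q\le0. \tag{1}
$$

This is the Shapley equation, Equation (9) of [1], in saddle point form. To see directly that it suffices, let $s_t$ be the probability that slot $t$ is played, and let $r_t$ be the expected payment in it, an unplayed slot counting as zero. If the authority uses $\boldsymbol p$, then (1) gives $r_t+vs_{t+1}-vs_t\ge0$ against every strategy of the jammer, including those that depend on the history. Since $s_1=1$ and $s_{t+1}\le\gamma^t$, summation gives $\sum_t r_t\ge v$. In the same way, $\boldsymbol q$ guarantees $\sum_t r_t\le v$. Hence $v$ is the value $V_\gamma$, and $(\boldsymbol p,\boldsymbol q)$ is an equilibrium.

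## 4. SOLUTION OF THE STOCHASTIC GAME

Let $H=C_h/(1-\gamma)$, the expected cost of hiding in every slot, and put

$$
d_j(v)=C_h+\gamma v-\lambda_j,\qquad f_j(v)=\frac{v-\lambda_j}{d_j(v)},\qquad F_s(v)=\sum_{j=1}^s f_j(v).
$$

For an index $m$ and a number $v$, consider the vectors

$$
p_i=\begin{cases}f_i(v),& i\le m,\\0,& i>m,\end{cases}\qquad
q_i=\begin{cases}c/d_i(v),& i\le m,\\0,& i>m,\end{cases}\qquad
\text{where }\ \frac1c=\sum_{j=1}^m\frac1{d_j(v)}. \tag{2}
$$

**Theorem 1.** *For $\lambda_1\le\dots\le\lambda_n$, any $C_h$ and $0\le\gamma<1$, the game $G_\gamma$ has the following value $V_\gamma$ and stationary equilibrium $(\boldsymbol p,\boldsymbol q)$.*

*(a) Let $H<\lambda_1$.*

- *If $F_n(\lambda_1)\ge1$, then $V_\gamma=\lambda_1$, $\boldsymbol q=\boldsymbol e_1$, and $\boldsymbol p$ is any probability vector with*

$$
p_1=0,\qquad p_i\le f_i(\lambda_1)=\frac{\lambda_i-\lambda_1}{\lambda_i-C_h-\gamma\lambda_1}\quad(i\ge2). \tag{3}
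$$

- *If $F_n(\lambda_1)<1$, then $V_\gamma$ is the unique root of $F_n(v)=1$ in $(-\infty,\lambda_1)$, and the strategies are (2) with $m=n$ and $v=V_\gamma$.*

*(b) Let $\lambda_1\le H<\lambda_2$. Then $V_\gamma=H$ and $\boldsymbol p=\boldsymbol q=\boldsymbol e_1$.*

*(c) Let $\lambda_k<H\le\lambda_{k+1}$ with $1\le k\le n$. Put $\varphi_s=F_s(\lambda_s)$ for $s\le k$, and $\varphi_{k+1}=\infty$. This sequence starts at zero and is nondecreasing (strictly increasing for distinct costs), so exactly one $m\in\{1,\dots,k\}$ satisfies*

$$
\varphi_m\le1<\varphi_{m+1}.
$$

*Then $V_\gamma$ is the unique root of $F_m(v)=1$ in $[\lambda_m,\infty)$, and the strategies are (2) with $v=V_\gamma$.*

*Proof.* Let $\lambda_j\ne H$. On the half-line $v=\lambda_j+u(H-\lambda_j)$, $u\ge0$, we have

$$
d_j=(H-\lambda_j)(1-\gamma+\gamma u),\qquad f_j=\frac{u}{1-\gamma+\gamma u}. \tag{4}
$$

So $d_j$ has the sign of $H-\lambda_j$ there, and $f_j$ grows continuously and strictly as $v$ moves away from $\lambda_j$, with $f_j(\lambda_j)=0$ and $f_j(H)=1$.

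Whenever $d_j\neq0$, column $j$ of $B$ factors as

$$
B_{ij}=d_j\,(\delta_{ij}-f_j). \tag{5}
$$

Suppose that $F_m(v)=1$, that $f_1,\dots,f_m\ge0$, and that $d_1,\dots,d_m$ have a common sign. Then (2) defines probability vectors, and $c$ has that sign. Using (5) for the columns $j\le m$, and $p_j=q_j=0$ for the others, we get

$$
(\boldsymbol p^TB)_j=\begin{cases}d_j(p_j-f_j)=0,& j\le m,\\ \lambda_j-v,& j>m,\end{cases}
\qquad
(B\boldsymbol q)_i=c\sum_{j=1}^m(\delta_{ij}-f_j)=\begin{cases}0,& i\le m,\\ -c,& i>m.\end{cases} \tag{6}
$$

We now check (1) in each regime.

(a) By (4), on $(-\infty,\lambda_1]$ all $d_j<0$, all $f_j\ge0$, and $F_n$ is strictly decreasing.

If $F_n(\lambda_1)\ge1$, take $v=\lambda_1$, so that $f_1=0$. The probability vector $p_i=f_i/F_n$ satisfies (3). For every probability vector satisfying (3), identity (5) gives $(\boldsymbol p^TB)_j=d_j(p_j-f_j)\ge0$. It also gives $(B\boldsymbol e_1)_i=d_1\delta_{i1}\le0$.

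If $F_n(\lambda_1)<1$, then $F_n(H)=n\ge1$ shows that $F_n(v)=1$ has exactly one root $v<\lambda_1$. At this root, (6) with $m=n$ gives (1).

(b) For $v=H$ we have $B_{11}=0$. The other entries of the first row are $\lambda_j-H>0$, and the other entries of the first column are $\lambda_1-H\le0$. This is (1).

(c) By (4), for $s\le k$ the function $F_s$ is strictly increasing on $[\lambda_s,\infty)$, and there $d_j>0$ and $f_j\ge0$ for $j\le s$. Since $f_s(\lambda_s)=0$, we have $\varphi_1=0$ and

$$
\varphi_{s+1}=F_s(\lambda_{s+1})\ge F_s(\lambda_s)=\varphi_s\qquad(s<k),
$$

strictly if $\lambda_s<\lambda_{s+1}$. So $m$ is well defined.

Since $F_m(\lambda_m)\le1\le m=F_m(H)$, the equation $F_m(v)=1$ has exactly one root $v\ge\lambda_m$, and $v\le H$. Moreover $v\le\lambda_{m+1}$: for $m=k$ because $H\le\lambda_{k+1}$, and for $m<k$ because $F_m(\lambda_{m+1})=\varphi_{m+1}>1$. As $c>0$, (6) gives (1). $\square$

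The jammer's strategy in (2) also has a simpler form. Since $1-f_i=(1-\gamma)(H-v)/d_i$, and these numbers sum to $m-1$ over $i\le m$, we obtain, for $m\ge2$,

$$
q_i=\frac{1-p_i}{m-1}\qquad(i\le m).
$$

Thus each of the first $m$ nodes is attacked in proportion to the probability that it is left unscanned.

For $\gamma=0$ the function $F_m$ is affine, and the root of $F_m(v)=1$ is

$$
V_0=\frac{1+\sum_{j=1}^m\lambda_j/(C_h-\lambda_j)}{\sum_{j=1}^m1/(C_h-\lambda_j)}.
$$

This recovers the closed form in Theorem 2(c) of [1]. With $m=n$, it also gives the value when $C_h<\lambda_1$ and $F_n(\lambda_1)<1$, where Theorem 2(a) of [1] needs the same correction as Theorem 1(a).

## 5. NUMERICAL EXAMPLES

This section explains the two repairs. It is not needed for the proof. Throughout the examples, $\gamma=1/2$.

### 5.1. Small hiding cost

Theorem 1(a) of [1] asserts that $V_\gamma=\lambda_1$ whenever $H<\lambda_1$, and it prints the inequalities in (3) in the opposite direction. If $F_n(\lambda_1)>1$, no probability vector satisfies the printed inequalities. If $F_n(\lambda_1)<1$, the printed value is wrong by Theorem 1 above. So the printed statement holds exactly when $F_n(\lambda_1)=1$, and reversing the inequalities is not enough to repair it.

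For example, let $(\lambda_1,\lambda_2)=(6,9)$ and $C_h=1/2$, so that $H=1$. The printed solution has value $6$ and $\boldsymbol p^T=(0,1)$. Against this strategy, a jammer who always chooses node 2 pays only $1$ in expectation. The true value is $5$, because

$$
B(5)=\begin{pmatrix}-2&4\\1&-2\end{pmatrix}
$$

satisfies (1) with equality for $\boldsymbol p^T=(1/3,2/3)$ and $\boldsymbol q^T=(2/3,1/3)$. The step of [1] that fails is the claim that, in this regime, no node is both scanned and attacked with positive probability.

### 5.2. Choice of the root

Let $(\lambda_1,\lambda_2)=(6,9)$ and $C_h=7$. Then $H=14$ and $k=m=2$. The equation $F_2(v)=1$ has the two roots $2/3$ and $10$, and the value is $10$. So uniqueness in (c) cannot refer to the whole real line. The statement in [1] names no range, but its proof also considers only $v\ge\lambda_m$, so this repair makes the intended meaning explicit.

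## 6. CONCLUSIONS

The jamming game of [1] has been solved for all costs and all $0\le\gamma<1$ by two elementary computations. The substitution (4) locates the value, and the factorization (5) shows that both strategies are optimal. These replace the linear programs, slackness conditions and support analysis of the original proof. They also supply the equilibrium that was missing for small hiding costs.
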